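\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\smH}{\dot{\mathcal{H}}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\sfhow}{\mathsf{sfhow}}
\newcommand{\hsubw}{\mathsf{hsubw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\fhw}{\mathsf{fhw}}
\newcommand{\bfhw}{\beta\text{-}\mathsf{fhw}}
\newcommand{\cqneg}{\texttt{CQ}^{\neg}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\coll}{\operatorname{coll}}

\title{Conjunctive Queries with Negation:\\ Beyond a Single Variable Order}
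\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frisk and Koutris showed that a safe, full conjunctive query with negation can be enumerated with constant delay after $O(|I|^{\sfhow})$ preprocessing on input $I$, where $\sfhow$ is the fractional signed hyperorder width. They asked how multiple variable orders could improve this bound for general queries. We introduce the \emph{hashed submodular width} ($\hsubw$) and give, for every fixed query of this kind and every $\varepsilon>0$, a deterministic constant-delay algorithm with preprocessing time $O(|I|^{\hsubw+\varepsilon})$. The new width never exceeds $\sfhow$, and it equals submodular width when there is no negation. The gap is unbounded even if the positive atoms form disjoint paths: on one such family, $\hsubw\le 18$ while $\sfhow$ tends to infinity. For queries with $n\ge2$ variables we show $\hsubw\le n/2$, whereas $\sfhow$ can reach $n-1$. Under the Exact-Clique hypothesis, our exponents are optimal for negative cliques, cycles with a negative edge, and stars with a negative atom on their leaves.
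\end{abstract}

\section{Introduction}

A negated atom lets a join query require that some combination of values is absent from a table. Antijoins in SQL and non-edges in graph patterns are both of this kind. The algorithmic difficulty is that the input lists the forbidden combinations, while join algorithms need the allowed ones, which can be far more numerous.

This paper is about enumerating the answers of a full Conjunctive Query with Negation ($\cqneg$),
\begin{equation}\label{eq:query}
Q(\bx_{[n]})\leftarrow\bigwedge_{K\in\mE^+}R_K(\bx_K)\wedge\bigwedge_{N\in\mE^-}\neg R_N(\bx_N).
\end{equation}
Its structure is recorded by the \emph{signed hypergraph} $\smH=([n],\mE^+,\mE^-)$. For $S\subseteq\mE^-$, we write $\mH^S$ for the ordinary hypergraph $([n],\mE^+\cup S)$. Given an instance $I$, we want constant delay between answers after as little preprocessing as possible.

Without negation, a single tree decomposition gives preprocessing time $O(|I|^{\fhw})$, where $\fhw$ is the fractional hypertree width. Using different decompositions for different answers lowers the exponent to Marx's submodular width $\subw$~\cite{Marx}, up to polylogarithmic factors in the running time~\cite{Panda}.

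With negation, Zhao et al.~\cite{Zhao} obtained linear preprocessing for \emph{signed-acyclic} queries, those in which every $\mH^S$ is $\alpha$-acyclic. For general queries, Capelli et al.~\cite{CI,CCIS} introduced the width
\[
\sfhow(\smH)=\min_\sigma\ \max_{S\subseteq\mE^-}\ \max_{v\in[n]}\ \rho^*_{\mH^S}(\chi^S_\sigma(v)).
\]
Here $\sigma$ is a variable order, $\chi^S_\sigma(v)$ is the bag created when $v$ is eliminated from $\mH^S$, and $\rho^*$ is the fractional edge cover number. Their algorithms give polylogarithmic delay after $O(|I|^{\sfhow})$ preprocessing. The main theorem of Frisk and Koutris~\cite{FK} achieves constant delay with the same preprocessing, and is the best general bound that we know of.

That bound uses one variable order for all answers and all sets $S$. Frisk and Koutris showed that two orders give the exponent $3/2$ for cycles with a negative edge. They left open how to extend this to arbitrary queries, and which width measure would result.

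\subsection{Our Contributions}

We address their question in the following form:
\begin{quote}
\emph{Is there an analogue of submodular width for $\cqneg$ that improves on $\sfhow$ and bounds the preprocessing time of constant-delay enumeration?}
\end{quote}
We define such a measure, the \emph{hashed submodular width} $\hsubw$. Our main result (Theorem~\ref{thm:main}) is a deterministic constant-delay algorithm with preprocessing time $O(|I|^{\hsubw+\varepsilon})$, for every $\varepsilon>0$ and every fixed full query that is \emph{safe}, meaning that each variable occurs in a positive atom. We prove that
\[
\hsubw\le\sfhow,\qquad
\hsubw\le 8\max_{S\subseteq\mE^-}\fhw(\mH^S)+2,\qquad
\hsubw\le n/2\quad(n\ge2).
\]
In the second bound, each $S$ may use its own variable order. The table compares the two widths on several families.

\begin{center}
\begin{tabular}{lccl}
\hline
Queries & $\sfhow$ & $\hsubw$ & \\
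\hline
no negation & $\fhw$ & $\subw$ & Lemma~\ref{lem:positive}\\
$k\times k$ grid with negative columns & $\ge k/2$ & $\le18$ & Lemma~\ref{lem:grid}\\
negative $n$-clique & $\ge n-1$ & $\le n/2$ & Theorem~\ref{thm:half}\\
$k$-cycle with a negative edge, $k\ge4$ & $2$ & $\le3/2$ & Corollary~\ref{cor:oneatom}\\
\hline
\end{tabular}
\end{center}

The exponents in the last two rows are optimal under the Exact-Clique hypothesis (Theorem~\ref{thm:lower}). We do not claim optimality for every query. Our running time is polynomially smaller than that of the main theorem of~\cite{FK} whenever $\hsubw<\sfhow$ and $\varepsilon$ is small. When the widths agree, and for cycles, the algorithms of~\cite{FK} avoid our factor $|I|^\varepsilon$.

The main idea is that checking a negative atom rarely needs the exact values of its variables. If only $d$ tuples of $R(x,z)$ have a given $z$-value, then a hash of $x$ with slightly more than $d$ possible values usually suffices to certify $\neg R(x,z)$. If many tuples have that $z$-value, then it belongs to a short list of heavy values, and $z$ itself is cheap to store in a bag. We assign to every answer a polymatroid that records both kinds of information. The polymatroid then determines what to hash and which tree decomposition to use.

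\section{Preliminaries}

\paragraph{The class $\cqneg$.}
Unless stated otherwise, queries are safe and have the form~\eqref{eq:query}, where $\mE^+$ and $\mE^-$ are multisets of non-empty subsets of $[n]$. We identify variables with vertices. For a tuple $t$, its restriction to $X$ is $t_X$. For a relation $R$ over $Y$ and a tuple $u$ over $B\subseteq Y$, let $\deg_R(u)$ be the number of tuples of $R$ that extend $u$.

\paragraph{Enumeration Complexity.}
After preprocessing, an algorithm must print every tuple of $Q(I)$ exactly once. It has \emph{constant delay} if it spends $O(1)$ time before the first answer, between consecutive answers, and after the last one.

\paragraph{Model of Computation.}
We work on a word RAM with $O(\log|I|)$-bit words, where $|I|$ is the total number of input tuples and each value fits in a word. Constants may depend on $Q$ and $\varepsilon$, and finite objects that depend only on them are part of the algorithm. Instances of bounded size are solved by brute force, so we assume that $|I|$ is sufficiently large.

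\section{Polymatroids, Plans, and Widths}\label{sec:width}

This section defines our width and compares it with earlier ones. The longer comparison proofs are in Appendix~\ref{app:width}.

\subsection{A Refresher on Decompositions and Polymatroids}

A \emph{tree decomposition} of a hypergraph $\mH$ is a tree of vertex sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The number $\rho^*_\mH(X)$ is the least total weight of a non-negative edge weighting that puts weight at least $1$ on each vertex of $X$. The width $\fhw(\mH)$ is the minimum, over tree decompositions, of the largest $\rho^*_\mH$-value of a bag.

A variable order $\sigma$ gives a \emph{canonical} tree decomposition with one bag $\chi_\sigma(v)$ for each vertex $v$. This bag consists of $v$ and all later vertices that can be reached from $v$ by a path whose inner vertices come before $v$~\cite{RTL}. Each bag except the last is attached to the bag of a later vertex. We write $\chi^S_\sigma$ when the hypergraph is $\mH^S$.

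A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We use Shearer's inequality in its standard form for polymatroids:
\begin{equation}\label{eq:shearer}
\text{if } h(E)\le c \text{ for every edge $E$ of $\mH$, then } h(X)\le c\,\rho^*_\mH(X) \text{ for every } X.
\end{equation}
The \emph{submodular width} $\subw(\mH)$ is the supremum, over polymatroids $h$ that are at most $1$ on every edge, of the minimum over tree decompositions of the largest $h$-value of a bag.

\subsection{Plans for CQs with Negation}

Let $\Gamma(\smH)$ be the set of polymatroids $h$ on $[n]$ with $h(K)\le1$ for every \emph{positive} edge $K$. By safety, $h(\{v\})\le1$ for every $v$.

The following reading of $h$, made precise in Lemma~\ref{lem:profile}, motivates the next definition. An answer $t$ is described by $h$ if each $t_X$ lies in a known list of about $|I|^{h(X)}$ tuples, and $\deg_{R_N}(t_B)$ is below roughly $|I|^{1-h(B)}$ for all $B\subseteq N\in\mE^-$. If $h(B)\ge1$, then $t_B$ alone shows that $t$ avoids $R_N$. Otherwise, a hash of the remaining variables with about $|I|^{1-h(B)}$ values should be enough.

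\begin{definition}[Plan]\label{def:plan}
A \emph{plan} for $h\in\Gamma(\smH)$ has three parts, applied in order.
\begin{enumerate}
\item \emph{Shrinking.} Each negative edge $N$ is either kept or replaced by a subset $N'$ with $h(N')\ge1$.
\item \emph{Hashing.} A finite sequence of \emph{hash steps} is performed. A step chooses a non-empty set $Y$ of current vertices, a \emph{rate} $r\ge0$, and a collection of current negative edges that \emph{take part}. Each such edge $N$ must satisfy
\begin{equation}\label{eq:legal}
Y\subseteq N\qquad\text{and}\qquad h(N\setminus Y)+r\ge1.
\end{equation}
The step adds a new vertex $y$ and a \emph{defining edge} $Y\cup\{y\}$. It replaces each $N$ that takes part by $(N\setminus Y)\cup\{y\}$. It extends $h$ by setting, for every set $X$ of old vertices,
\begin{equation}\label{eq:extend}
h(X\cup\{y\}):=\min\{h(X)+r,\ h(X\cup Y)\}.
\end{equation}
\item \emph{Decomposing.} A tree decomposition is chosen for the hypergraph formed by the positive edges, the defining edges, and the final negative edges.
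\end{enumerate}
The \emph{cost} of the plan is the largest $h$-value of a bag.
\end{definition}

The two terms in~\eqref{eq:extend} correspond to guessing the hash value and computing it from $Y$. This operation is known as a principal extension~\cite{Lovasz}, and it yields a polymatroid. Indeed, monotonicity is immediate, and submodularity follows by fixing the term that attains each minimum and applying submodularity to the old vertices. Note that $h(\{y\})\le r$, and that adding $y$ to a set containing $Y$ does not change its value.

\begin{lemma}\label{lem:parallel}
Let $Y_1,\dots,Y_\ell$ be disjoint non-empty sets of current vertices, hashed in this order at rates $r_1,\dots,r_\ell$. Write $Y_J=\bigcup_{j\in J}Y_j$ and $r(J)=\sum_{j\in J}r_j$. A negative edge $N\supseteq Y_J$ can take part in all steps $j\in J$ if
\[
h(N\setminus Y_D)+r(D)\ge1\qquad\text{for every non-empty }D\subseteq J.
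\]
\end{lemma}
\begin{proof}
Let $j\in J$ and $P=\{i\in J:i<j\}$. Just before step $j$, the part of the edge outside $Y_j$ is $Z=(N\setminus Y_{P\cup\{j\}})\cup\{y_i:i\in P\}$. Unfolding~\eqref{eq:extend} gives
\[
h(Z)+r_j=\min_{D\subseteq P}\bigl(h(N\setminus Y_{D\cup\{j\}})+r(D\cup\{j\})\bigr)\ge1.\qedhere
\]
\end{proof}

\begin{example}
Take the triangle with three negative edges and a unary positive atom on each variable, and let $h(X)=0.6\,|X|$. No edge can be shrunk to a proper subset, so a plan without hashing costs $1.8$. By Lemma~\ref{lem:parallel}, we may hash each $x_i$ to $y_i$ at rate $1/2$ in both of its negative edges. A central bag $\{y_1,y_2,y_3\}$ with three neighbors $\{x_i,y_i\}$ then gives cost $3/2$.
\end{example}

\subsection{The Width Measure}

\begin{definition}[Hashed submodular width]
\[
\hsubw(\smH):=\sup_{h\in\Gamma(\smH)}\ \inf\{\text{cost of }\Pi:\ \Pi\text{ is a plan for }h\}.
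\]
\end{definition}

The polymatroid $h(X)=\min\{1,|X|\}$ shows that $\hsubw\ge1$, and the plan with a single bag shows that $\hsubw\le n$.

\subsubsection{Comparison to Other Measures}

\begin{lemma}\label{lem:positive}
If $\mE^-=\emptyset$, then $\hsubw(\smH)=\subw(\mH^\emptyset)$.
\end{lemma}
\begin{proof}
Every tree decomposition of $\mH^\emptyset$ is a plan. Conversely, deleting the new vertices from the bags of a plan leaves a tree decomposition of $\mH^\emptyset$ of no larger cost.
\end{proof}

\begin{lemma}\label{lem:sfhow}
For every safe query, $\hsubw(\smH)\le\sfhow(\smH)$.
\end{lemma}

Signed-acyclic queries have $\sfhow=1$~\cite{CCIS,FK}, so they also have $\hsubw=1$. Next, let $\bfhw(\smH)=\max_{S\subseteq\mE^-}\fhw(\mH^S)$. This is the result of exchanging $\min_\sigma$ and $\max_S$ in the definition of $\sfhow$.

\begin{lemma}\label{lem:beta}
For every safe query, $\hsubw(\smH)\le8\,\bfhw(\smH)+2$.
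\end{lemma}

No such bound holds for $\sfhow$. For $k\ge2$, the \emph{grid query} has variables $x_{i,j}$ for $i,j\in[k]$, and body
\[
\bigwedge_{i\in[k],\,j<k}R_{i,j}(x_{i,j},x_{i,j+1})\ \wedge\ \bigwedge_{j\in[k]}\neg T_j(x_{1,j},\dots,x_{k,j}).
\]
Each row is a path of positive edges, and each column is a single negative edge.

\begin{lemma}\label{lem:grid}
The grid query has $\sfhow\ge k/2$ and $\bfhw\le2$. Hence it has $\hsubw\le18$.
\end{lemma}

\section{Computing Conjunctive Queries with Negation}

We now prove our main result.

\begin{theorem}\label{thm:main}
Let $Q$ be a fixed safe, full $\cqneg$ with signed hypergraph $\smH$, and let $\varepsilon>0$. There is a deterministic algorithm that, on input $I$, preprocesses in time $O(|I|^{\hsubw(\smH)+\varepsilon})$ and then enumerates $Q(I)$ with constant delay. The enumeration phase uses $O(1)$ additional words of memory.
\end{theorem}

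The algorithm writes $Q(I)$ as a union of constantly many acyclic joins, whose extra variables are functions of the original ones. We first construct the lists and the hash functions that a plan needs, and then show how to execute it.

\subsection{Assigning a Polymatroid to Each Answer}

The following lemma adapts the heavy--light partitioning used in submodular-width algorithms. The truncated set function and its concave correction go back to Marx~\cite{Marx}; see also~\cite{Jaguar,Guanaco}. For negation we also need property~(b).

\begin{lemma}\label{lem:profile}
Fix $Q$, $c\ge1$ and $\delta>0$. There is a finite set $\mP\subseteq\Gamma(\smH)$, independent of $I$, with the following property. Given $I$, we can choose an integer $M$ with $|I|\le M=O(|I|^{1+\delta})$ and compute, in time $O(M^c\log M)$, a relation $L_{h,X}$ over $X$ of size $O(M^{h(X)})$ for every $h\in\mP$ and $X\subseteq[n]$ with $h(X)\le c$. Every $t\in Q(I)$ has a \emph{profile} $h\in\mP$ such that
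\begin{enumerate}
\item[(a)] $t_X\in L_{h,X}$ whenever $h(X)\le c$;
\item[(b)] $\deg_{R_N}(t_B)<M^{1-h(B)}$ for all $N\in\mE^-$ and $B\subseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $k\ge(n^2+1)/\delta$, and set
\[
\kappa=k+n^2+1,\qquad q=\lceil|I|^{1/k}\rceil,\qquad M=q^\kappa,\qquad \tau=\lfloor c\kappa\rfloor+1.
\]
Let $\mP$ consist of the members of $\Gamma(\smH)$ whose values are integer multiples of $1/\kappa$. These values are at most $n$, so $\mP$ is finite.

\textbf{Construction.} A \emph{table} is a relation $L$ over a subset of $[n]$, together with an integer \emph{level} $0\le a<\tau$ such that $|L|\le q^a$. We start with all input relations, positive and negative, at level $k$. We then run $2^n\tau+1$ rounds. A round keeps all existing tables and applies the following two rules to them in every possible way.
\begin{itemize}
\item \emph{Heavy.} Given $L'$ over $Y$ at level $b$, a set $Z\subseteq Y$ and an integer $0\le d\le b$, create $\{u\in\pi_ZL':\deg_{L'}(u)\ge q^d\}$ at level $b-d$.
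\item \emph{Light.} Given $L$ over $X$ at level $a$, a table $L'$ over $Y$ and an integer $d\ge0$ with $a+d+1<\tau$, create $L\bowtie\{u\in L':\deg_{L'}(u_{X\cap Y})<q^{d+1}\}$ at level $a+d+1$.
\end{itemize}
Both rules respect the size bound. There are $O(1)$ tables, each of size at most $q^{\tau-1}\le M^c$, and each is computed by sorting. Let $L_{h,X}$ be the union of the tables over $X$ with level at most $\kappa h(X)$. Its size is $O(M^{h(X)})$.

\textbf{An almost submodular function.} Fix $t\in Q(I)$. Let $g_j(X)$ be the least level of a table over $X$ that contains $t_X$ after $j$ rounds, or $\tau$ if there is none. These values never increase, and their sum is an integer in $[0,2^n\tau]$. Hence $g_j=g_{j+1}$ for some $0\le j\le2^n\tau$. Call this function $g$. The Heavy rule with $d=0$ shows that $g$ is monotone. We claim that
\begin{equation}\label{eq:almost}
g(X\cap Y)+g(X\cup Y)\le g(X)+g(Y)+1.
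\end{equation}
If $g(X)=\tau$ or $g(Y)=\tau$, this follows from monotonicity and $g\le\tau$. Otherwise, let $L$ and $L'$ attain $g_j(X)$ and $g_j(Y)$, and choose $d$ with $q^d\le\deg_{L'}(t_{X\cap Y})<q^{d+1}$. The Heavy rule gives $g(X\cap Y)\le g(Y)-d$. Also $g(X\cup Y)\le g(X)+d+1$, either by the Light rule or because the right side is at least $\tau$. This proves~\eqref{eq:almost}.

\textbf{The profile.} Reset $g(\emptyset)$ to $0$, which preserves monotonicity and~\eqref{eq:almost}. Let $\psi(X)=|X|(2n-|X|)$. This function is monotone, takes values in $[0,n^2]$, and satisfies
\[
\psi(X)+\psi(Y)-\psi(X\cap Y)-\psi(X\cup Y)=2\,|X\setminus Y|\,|Y\setminus X|.
\]
Submodularity is automatic for nested sets, so $h=(g+\psi)/\kappa$ is a polymatroid. For a positive edge $K$ we have $g(K)\le k$, and thus $h\in\mP$.

For non-empty $X$ with $h(X)\le c$, we have $g(X)\le\kappa h(X)<\tau$, so $t_X\in L_{h,X}$. We add the empty tuple to every $L_{h,\emptyset}$, and (a) follows. For (b), we may assume that the degree is positive. Choose $d$ with $q^d\le\deg_{R_N}(t_B)<q^{d+1}$. The Heavy rule, applied to $R_N$ in the first round, gives $g(B)\le k-d$. Therefore
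\[
\deg_{R_N}(t_B)<q^{k+1-g(B)}\le q^{\kappa-g(B)-\psi(B)}=M^{1-h(B)}.\qedhere
\]
\end{proof}

Profiles appear only in the analysis. The algorithm tries every $h\in\mP$.

\subsection{Building the Hash Functions}

We need a constant number of hash functions such that every answer has few collisions under at least one of them. The answers are too numerous to inspect. We therefore shrink the range in small stages, so that all failures at a given stage can be listed.

For a multiset $A$ of pairs $(z,a)$, call $z$ the \emph{key} and $a$ the \emph{value}. Let $\mult_A(z,a)$ be the multiplicity of $(z,a)$, and let $\deg_A(z)$ be the number of pairs with key $z$. All counts include multiplicities.

\begin{lemma}\label{lem:hash}
Fix an integer $\ell\ge0$ and rationals $r\ge0$ and $0<\eta\le1$, and let $M$ be sufficiently large. Let $A_1,\dots,A_\ell$ be multisets of at most $M$ pairs, where keys and values are strings of $O(\log M)$ bits. In deterministic time $O(M^{1+\eta})$ we can compute a family $\Phi$ of $O(1)$ functions on the set of all possible values. Each is computable in constant time and maps into an integer range of size $O(M^{r+\eta})$. For all keys $z_1,\dots,z_\ell$ and every value $a$, some $\varphi\in\Phi$ satisfies, for all $j$,
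\[
|\{(z_j,b)\in A_j:\varphi(b)=\varphi(a)\}|\le M^\eta\bigl(\mult_{A_j}(z_j,a)+M^{-r}\deg_{A_j}(z_j)\bigr).
\]
\end{lemma}
\begin{proof}
Choose a prime $p=\Theta(M^{\eta/3})$, and let $d\ge0$ be the least integer with $p^d\ge M^r$. Writing values in base $p$ embeds them in $\mathbb F_p^{D_0}$ for a constant $D_0>d$. Set $\gamma=\eta/(2D_0)$ and $\lambda=\lceil M^\gamma\rceil$. We lower the dimension to $d$, one unit at a time.

\textbf{One stage.} Suppose that the values lie in $\mathbb F_p^D$ with $D>d$. A \emph{request} is a triple $e=(j,z,a)$, where $z$ occurs as a key in $A_j$ and $a\in\mathbb F_p^D$ is arbitrary. Keys that do not occur have no collisions and can be ignored. Define
\[
\load(e)=\mult_{A_j}(z,a)+p^{-d}\deg_{A_j}(z),
\]
and let $\theta(e)$ be $\load(e)$ rounded up to a power of two, possibly with negative exponent. For $v=(v_2,\dots,v_D)\in\mathbb F_p^{D-1}$, put
\[
\varphi_v(a)=(a_2-a_1v_2,\dots,a_D-a_1v_D),\qquad
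\coll_v(e)=|\{(z,b)\in A_j:\varphi_v(b)=\varphi_v(a)\}|.
\]
Two distinct values collide for at most one $v$. Since $D-1\ge d$, a uniformly random $v$ satisfies $\mathbb E[\coll_v(e)]\le\theta(e)$.

Say that $v$ \emph{fails} $e$ if $\coll_v(e)>\lambda\theta(e)$. A failed request has at least one collision, and each fiber of $\varphi_v$ has $p$ elements. Hence $v$ fails at most $\ell pM$ requests. We can list them by generating the fibers of the values in the $A_j$ and sorting.

We choose $T=\lfloor3\ell/\gamma\rfloor+1$ vectors in sequence. Let $f(e)$ be the number of vectors chosen so far that fail $e$. We maintain the list of the $O(pM)$ requests with $f(e)\ge1$, and the potential $\Psi=\sum_{f(e)\ge1}\lambda^{f(e)}$. The next vector $v$ is chosen so that
\begin{equation}\label{eq:choice}
\sum_{f(e)\ge1}\lambda^{f(e)}\,\frac{\coll_v(e)}{\theta(e)}\le\Psi.
\end{equation}

Inequality~\eqref{eq:choice} holds in expectation, and we find $v$ by the method of conditional expectations. Once $i$ coordinates of $v$ are fixed, the expectation of $\coll_v(e)$ is $\mult_{A_j}(z,a)+p^{-(D-1-i)}C$. Here $C$ counts the pairs $(z,b)\in A_j$ with $b_1\ne a_1$ for which $\varphi_v(b)$ and $\varphi_v(a)$ agree on those $i$ coordinates. Sorting gives these counts for all listed requests in time $O(pM\log M)$. Because each $\theta(e)$ is a power of two, the sums can be computed exactly with $O(\log M)$-bit numbers. Trying all $p$ values for each coordinate takes time $O(p^2M\log M)=O(M^{1+\eta})$.

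By~\eqref{eq:choice}, the listed requests that $v$ fails contribute at most $\Psi/\lambda$ to $\Psi$. The new potential is therefore at most $2\Psi+\lambda\ell pM$. At the end, $\Psi\le2^T\lambda\ell pM\le M^3$, so $f(e)\le3/\gamma$ for every request. Thus, for any $\ell$ requests, one of the $T$ vectors fails none of them.

\textbf{All stages.} For each chosen $v$, apply $\varphi_v$ to the values in the multisets and continue in dimension $D-1$. If $v$ does not fail $e=(j,z,a)$, then the new request $(j,z,\varphi_v(a))$ has load
\[
\coll_v(e)+p^{-d}\deg_{A_j}(z)\le3\lambda\load(e).
\]
Let $\Phi$ consist of the $T^{D_0-d}$ resulting compositions. They map into $\mathbb F_p^d$, which has at most $pM^r$ elements. For any $\ell$ requests, some composition multiplies each of their loads by at most $(3\lambda)^{D_0}\le M^\eta$. The number of collisions under this composition is the final multiplicity, which is at most the final load.
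\end{proof}

\subsection{Executing a Plan}

Fix a small $\delta>0$ and let $c=\hsubw(\smH)+\delta$. Take $\mP$ from Lemma~\ref{lem:profile}, and fix a plan of cost at most $c$ for each $h\in\mP$. Let $m\ge1$ bound the number of hash steps in these finitely many plans. Only then choose a rational $0<\eta\le1$ with $m(2m+2)\eta\le\delta$.

Consider the plan for $h$, and suppose that its $i$th step hashes $Y_i$ to $y_i$ at rate $r_i$. We execute this step at a slightly larger rational rate $r_i'$, where
\[
r_i+2m\eta\le r_i'\le r_i+(2m+1)\eta.
\]
Throughout, each current negative edge $N$ carries a current relation $R_N$ with at most $M$ tuples.

\begin{algorithm}[ht]
\caption{Preprocessing}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $M$ and the relations $L_{h,X}$ of Lemma~\ref{lem:profile}
\For{$h\in\mP$, starting each time from the input relations}
\State Project each negative relation onto its shrunk edge
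\For{each hash step $i$, in order}
\State $A_{N,B}\gets$ the multiset $\{(u_B,u_{Y_i}):u\in R_N\}$, for each $N$ taking part and $B\subseteq N\setminus Y_i$
\State Compute $\Phi$ from these multisets by Lemma~\ref{lem:hash}, with parameters $r'_i$ and $\eta$
\State \textbf{branch} over $\varphi_i\in\Phi$
\State $R_N\gets\{(u_{N\setminus Y_i},\varphi_i(u_{Y_i})):u\in R_N\}$, for each $N$ taking part
\EndFor
\For{each bag $Z$ of the plan}
\State Compute the candidate relation $P_Z$
\State $J_Z\gets$ the tuples of $P_Z$ that satisfy every edge contained in $Z$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{branch} of Algorithm~\ref{alg:main} consists of a polymatroid $h$ and one choice of the functions $\varphi_1,\varphi_2,\dots$. There are $O(1)$ branches. In the last line, a tuple $u$ satisfies a positive edge $K$ if $u_K\in R_K$, a defining edge if $u_{y_i}=\varphi_i(u_{Y_i})$, and a final negative edge $N$ if $u_N\notin R_N$. Within a branch, every tuple $t$ over $[n]$ has a unique extension $\hat t$ that satisfies the defining edges.

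\paragraph{Candidate relations.}
We define $P_Z$ for every set $Z$ with $h(Z)\le c$. If $Z\subseteq[n]$, let $P_Z=L_{h,Z}$. Otherwise, let $y_i$ be the newest vertex of $Z$, let $X=Z\setminus\{y_i\}$, and follow the term that attains the minimum in~\eqref{eq:extend}:
\[
P_Z=\begin{cases}
P_X\times\operatorname{range}(\varphi_i)&\text{if }h(Z)=h(X)+r_i,\\
\{(u_X,\varphi_i(u_{Y_i})):u\in P_{X\cup Y_i}\}&\text{otherwise.}
\end{cases}
\]
Here $\operatorname{range}(\varphi_i)$ is the whole integer range from Lemma~\ref{lem:hash}. In each case, the set used on the right contains only vertices older than $y_i$ and has $h$-value at most $h(Z)$. So the recursion is well defined.

\subsection{Algorithm Analysis}

\paragraph{Correctness.}
For a branch, let $J$ be the join of its relations $J_Z$. This join is acyclic, since the bags form a tree decomposition.

\begin{lemma}\label{lem:correct}
In every branch, each tuple of $J$ equals $\hat t$ for some $t\in Q(I)$. Conversely, every $t\in Q(I)$ has $\hat t\in J$ in some branch.
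\end{lemma}
\begin{proof}
Every edge lies in a bag. So a tuple of $J$ has the form $\hat t$, satisfies all positive atoms, and avoids all final negative relations. If $t$ matched a tuple of an input negative relation, then $\hat t$ would match the image of that tuple after shrinking and after every hash step. Hence $t\in Q(I)$.

Conversely, let $t\in Q(I)$ have profile $h$. We choose the $\varphi_i$ so that, after $i$ hash steps, every current negative edge $N$ satisfies
\begin{equation}\label{eq:invariant}
\hat t_N\notin R_N\qquad\text{and}\qquad\deg_{R_N}(\hat t_B)\le M^{1-h(B)+2i\eta}\quad\text{for all }B\subseteq N.
\end{equation}
For $i=0$, the degree bounds follow from Lemma~\ref{lem:profile}(b), since projection does not increase degrees. If an input edge $N$ was shrunk to $N'$, then the input relation has $\deg_{R_N}(t_{N'})<M^{1-h(N')}\le1$. Thus $t_{N'}$ is not in its projection.

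For step $i\ge1$, apply Lemma~\ref{lem:hash} with the value $\hat t_{Y_i}$ and with the key $\hat t_B$ for each multiset $A_{N,B}$. Let $\varphi_i$ be the function it provides. Consider an edge $N$ that takes part, with relation $R$ before the step and $R'$ after it. For $B\subseteq N\setminus Y_i$, we have $\deg_{R'}(\hat t_B)\le\deg_R(\hat t_B)$ and
\begin{equation}\label{eq:step}
\deg_{R'}(\hat t_{B\cup\{y_i\}})\le M^\eta\bigl(\deg_R(\hat t_{B\cup Y_i})+M^{-r'_i}\deg_R(\hat t_B)\bigr).
\end{equation}
By induction and~\eqref{eq:extend}, both terms in parentheses are at most $M^{1-h(B\cup\{y_i\})+2(i-1)\eta}$. As $2\le M^\eta$, the degree bounds in~\eqref{eq:invariant} follow.

Now take $B=N\setminus Y_i$. The first term in~\eqref{eq:step} is zero because $\hat t_N\notin R$. By~\eqref{eq:legal}, the right side is at most
\[
M^{1-h(N\setminus Y_i)-r_i-2m\eta+(2i-1)\eta}\le M^{-\eta}<1.
\]
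So $\hat t$ avoids $R'$, and~\eqref{eq:invariant} is maintained.

In the resulting branch, $\hat t$ satisfies every edge. Lemma~\ref{lem:profile}(a) and induction on the definition of $P_Z$ give $\hat t_Z\in P_Z$ for every bag $Z$. Hence $\hat t\in J$.
\end{proof}

\paragraph{Preprocessing Runtime.}
The running time is dominated by the candidate relations.

\begin{lemma}\label{lem:time}
Every $J_Z$ has size $O(M^{c+\delta})$, and Algorithm~\ref{alg:main} runs in time $O(M^{c+\delta}\log M)$.
\end{lemma}
\begin{proof}
The range of $\varphi_i$ has size $O(M^{r_i+(2m+2)\eta})$. By induction on $i$, if $Z$ contains no vertex newer than $y_i$, then $|P_Z|=O(M^{h(Z)+i(2m+2)\eta})$. This is $O(M^{c+\delta})$. Each $P_Z$ is built directly from one earlier candidate relation, and is deduplicated and filtered by sorting. The remaining work is one call to Lemma~\ref{lem:profile} and $O(1)$ calls to Lemma~\ref{lem:hash}, where $1+\eta\le c+\delta$.
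\end{proof}

\paragraph{Constant Delay Enumeration.}
It remains to handle answers that occur in several branches.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. In each branch, perform the usual semijoin reduction along the tree, and link each tuple to its matching tuples in the child bags. This takes a constant number of sorts. The join $J$ can then be enumerated with constant delay and $O(1)$ words of state~\cite{Yannakakis,BDG}. By Lemma~\ref{lem:correct}, projecting $J$ onto $[n]$ is injective, and $Q(I)$ is the union of these projections.

Also store each $J_Z$ in a trie of fan-out $\Theta(M^\delta)$. The trie has constant depth and is built in time $O(M^{c+2\delta})$. We can now test in constant time whether a branch produces a given $t$, by computing $\hat t$ and looking up each $\hat t_Z$.

We combine the branches by the method of Durand and Strozecki~\cite{DS}. Suppose that sets $A$ and $B$ have constant-delay enumerators, and that $B$ has a constant-time membership test. Run through $A$. For each element, print it if it is not in $B$, and otherwise print the next element from the enumerator of $B$. Such an element exists because $|A\cap B|\le|B|$. When $A$ is exhausted, print the rest of $B$. This enumerates $A\cup B$ without repetition, with constant delay and constant additional memory. We add the $O(1)$ branches one at a time in this way.

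The total preprocessing time is $O(M^{c+2\delta})=O(|I|^{(1+\delta)(\hsubw(\smH)+3\delta)})$, which meets the claimed bound for small enough $\delta$.
\end{proof}

\paragraph{$\cqneg$ with Projections.}
Suppose that only a non-empty set $F$ of variables is free. Call a plan \emph{$F$-connex} if some connected set of bags has union $F\cup F'$, where $F'$ consists of hash vertices computed, directly or indirectly, from $F$ alone. After the semijoin reduction, the join of these bags is $\pi_{F\cup F'}J$, and its projection onto $F$ is injective. The proof above therefore applies to these bags, with the width defined using only $F$-connex plans. If $F$ is a suffix of $\sigma$, the plan built in the proof of Lemma~\ref{lem:sfhow} is $F$-connex. So this width is at most the version of $\sfhow$ that~\cite{FK} uses for projections.

\section{Time Bounds for Specific Classes}

\subsection{Adding One Negative Atom}

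Adding a negative atom raises the width by strictly less than one.

\begin{theorem}\label{thm:oneatom}
Let $N$ be a negative edge of a safe query that is contained in a union of $s$ positive edges. Let $\smH-N$ be obtained by deleting this edge. Then
\[
\hsubw(\smH)\le\hsubw(\smH-N)+1-1/s.
\]
\end{theorem}
\begin{proof}
Decreasing $s$ if necessary, partition $N$ into non-empty sets $Y_1,\dots,Y_s$, each inside a positive edge. Let $h\in\Gamma(\smH)=\Gamma(\smH-N)$, and take any plan for $h$ on $\smH-N$.

Among the proper subsets $J$ of $[s]$ with $h(Y_J)\le|J|/s$, choose a maximal one. The empty set qualifies, so one exists. Fix $j_0\notin J$, and append steps that hash each $Y_j$ with $j\notin J\cup\{j_0\}$ at rate $1/s$. If $D$ is a non-empty set of such indices, then $J\subsetneq[s]\setminus D\subsetneq[s]$. Maximality gives $h(N\setminus Y_D)>1-|D|/s$. By Lemma~\ref{lem:parallel}, $N$ can take part in all these steps.

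The edge $N$ becomes $Y_{j_0}\cup C$, where $C$ consists of $Y_J$ and the $s-|J|-1$ new vertices. Thus $h(C)\le1-1/s$. Add $C$ to every bag. Each $Y_j$ already lies in a bag, so all new edges are covered. The cost grows by at most $h(C)$.
\end{proof}

\begin{corollary}\label{cor:oneatom}
Suppose that a safe, full query becomes signed-acyclic after deleting one negative atom, whose variables are covered by $s$ positive atoms. Then $\hsubw\le2-1/s$. In particular, cycles with unary positive atoms and at least one negative edge have $\hsubw\le3/2$.
\end{corollary}

The last statement holds because a path is signed-acyclic for any choice of signs. It recovers the exponent that Frisk and Koutris~\cite{FK} obtained by a separate argument for cycles.

\subsection{Queries with $n$ Variables}

The \emph{negative $n$-clique} has a unary positive atom on each variable and a negative atom on each pair. It has $\sfhow\ge n-1$: if $S$ consists of the edges at the first variable of the order, then the first bag is $[n]$, and no edge of $\mH^S$ contains two of the other variables.

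\begin{theorem}\label{thm:half}
Every safe query with $n\ge2$ variables, with atoms of any arity, has $\hsubw\le n/2$.
\end{theorem}
\begin{proof}
Let $h\in\Gamma(\smH)$. Let $X$ be a maximal minimizer of $h(X)-|X|/2$, and let $U=[n]\setminus X$. Comparing with the empty set gives $h(X)\le|X|/2$. For non-empty $Z\subseteq U$, maximality gives
\[
h(Z)\ge h(X\cup Z)-h(X)>|Z|/2.
\]
In particular, no positive edge contains two vertices of $U$. If $U=\emptyset$, a single bag suffices.

Suppose that $|U|\ge2$. Hash each $u\in U$ to $y_u$ at rate $1/2$, in every negative edge that contains $u$ and initially has at least two vertices in $U$. The condition of Lemma~\ref{lem:parallel} is clear for $|D|\ge2$. For $|D|=1$, the rest of the edge contains a vertex of $U$, whose $h$-value exceeds $1/2$. Use the central bag $X\cup\{y_u:u\in U\}$ with a neighbor $X\cup\{u,y_u\}$ for each $u\in U$. These bags cover all edges. The central bag costs at most $n/2$, and each neighbor at most $|X|/2+1\le n/2$.

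Finally, suppose that $U=\{u\}$, and let $\mu=\min_{x\in X}h(\{x\})$. Comparing $X$ with a singleton that attains $\mu$ gives $h(X)\le\mu+n/2-1$. If a positive edge contains $u$ and some $x\in X$, then
\[
h([n])\le h(X)+h(\{u,x\})-h(\{x\})\le h(X)+1-\mu\le n/2,
\]
and a single bag suffices. Otherwise, hash $u$ to $y$ at rate $1-\mu$ in all negative edges that contain $u$ and another vertex. The bags $X\cup\{y\}$ and $\{u,y\}$ cost at most $n/2$ and $1$, respectively.
\end{proof}

\subsection{Matching Lower Bounds}

The \emph{Exact-Clique hypothesis} states that, for every fixed $k\ge3$, detecting a $k$-clique of total weight zero in a $\nu$-vertex graph with polynomially bounded integer edge weights needs time $\nu^{k-o(1)}$, even with randomization. Under this hypothesis, Dalirrooyfard et al.~\cite[Theorems 1.4 and 1.10]{DMVX} prove that, for $\gamma\in[0,k]$, listing $t=\tilde\Theta(\nu^\gamma)$ $k$-cliques needs time
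\[
\Bigl(\nu^{\frac2{k-1}}\,t^{1-\frac2{k(k-1)}}\Bigr)^{1-o(1)}=\nu^{\gamma+\frac{2(k-\gamma)}{k(k-1)}-o(1)}.
\]
So $k$-cliques cannot be enumerated with constant delay after $O(\nu^\gamma)$ preprocessing for any $\gamma<k$.

\begin{theorem}\label{thm:lower}
Assume the Exact-Clique hypothesis. Consider the following full queries, with pairwise distinct relation symbols:
\begin{enumerate}
\item the negative $n$-clique for $n\ge3$, with $w=n/2$;
\item any cycle of length at least $3$ with unary positive atoms and a negative edge, with $w=3/2$;
\item the star $\bigwedge_{i\in[s]}R_i(z,x_i)\wedge\neg T(x_1,\dots,x_s)$ for $s\ge2$, with $w=2-1/s$.
\end{enumerate}
For every $\varepsilon>0$, each has constant-delay enumeration after $O(|I|^{w+\varepsilon})$ preprocessing, and none has it after $O(|I|^{w-\varepsilon})$ preprocessing.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:half} and Corollary~\ref{cor:oneatom}. For the lower bounds, take a graph on $[\nu]$. Any condition on $a$ vertices can be expressed by an atom of either sign with $O(\nu^a)$ tuples.

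In case 1, require $x_i<x_j$ to be adjacent for all $i<j$. In case 2, require $x_1<x_2<x_3$ to form a triangle, and use the remaining edges to copy $x_3$ to the other variables. In case 3, let $z$ range over the $(s-1)$-cliques. Let $R_i(z,x_i)$ say that $x_i$ is adjacent to, and larger than, every vertex of $z$. Let $\neg T$ say that $x_1<\dots<x_s$ form a clique.

The answers correspond bijectively to the $k$-cliques, and the instance is built in time $O(\nu^a)$, where $(k,a)$ is $(n,2)$, $(3,2)$ and $(2s-1,s)$, respectively. In each case $a<k=aw$. Preprocessing in time $O(|I|^{w-\varepsilon})$ would therefore contradict the bound above.
\end{proof}

\section{Related Work}

\paragraph{Width Measures for Queries.}
Marx~\cite{Marx} introduced submodular width and the use of several decompositions for one instance. Berkholz and Schweikardt~\cite{BS} adapted his method to constant-delay enumeration. For positive queries, PANDA~\cite{Panda} attains the exponent $\subw$, and Jaguar and Guanaco~\cite{Jaguar,Guanaco} attain $\subw+\varepsilon$ by elementary partitioning. Lemma~\ref{lem:profile} is closest to these last two algorithms.

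\paragraph{Conjunctive Queries with Negation.}
Signed-acyclicity is due to Brault-Baron~\cite{BB}, and Lanzinger~\cite{Lanzinger} studied the decision problem through nest-set width. The works closest to our main theorem are~\cite{Zhao,CI,CCIS,FK}, discussed in the introduction. Zhao et al.~\cite{Zhao} also observe that inclusion--exclusion reduces counting, and hence decision, to counting over the hypergraphs $\mH^S$. This allows a separate decomposition for each $S$, but does not by itself list the answers.

\paragraph{Hashing and Color Coding.}
Hashing has long been used to check disequalities, starting with color coding~\cite{AYZ} and its application to acyclic queries~\cite{PY}. Abo Khamis, Ngo, Olteanu and Suciu~\cite{ANOS} extended it to negated relations of bounded degree, which they replace by positive atoms with auxiliary variables. Theirs is the closest precedent for our hash steps. We make no assumption on degrees, and let the size of each hash range depend on a polymatroid. The rate conditions of Lemma~\ref{lem:parallel} are analogous to those of Slepian and Wolf~\cite{SW}.

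\section{Conclusion}

We have lowered the preprocessing exponent for constant-delay enumeration of safe, full $\cqneg$ queries from $\sfhow$ to $\hsubw+\varepsilon$, where $\hsubw$ is never larger and can be smaller by an unbounded factor. Three questions remain. Can the factor $|I|^\varepsilon$ be removed? How efficiently can $\hsubw$ be computed? Can constant delay always be achieved with exponent $\max_S\subw(\mH^S)+\varepsilon$?

\begin{thebibliography}{99}\small
\bibitem{Jaguar} M. Abo Khamis and H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.
\bibitem{Guanaco} M. Abo Khamis and H. Chen. Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440, 2026.
\bibitem{ANOS} M. Abo Khamis, H. Q. Ngo, D. Olteanu, and D. Suciu. Boolean tensor decomposition for conjunctive queries with negation. \emph{ICDT}, 2019.
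\bibitem{Panda} M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? \emph{PODS}, 2017.
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM} 42(4), 1995.
\bibitem{BDG} G. Bagan, A. Durand, and E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. \emph{CSL}, 2007.
\bibitem{BS} C. Berkholz and N. Schweikardt. Constant delay enumeration with FPT-preprocessing for conjunctive queries of bounded submodular width. \emph{MFCS}, 2019.
\bibitem{BB} J. Brault-Baron. \emph{De la pertinence de l'\'enum\'eration}. PhD thesis, Universit\'e de Caen, 2013.
\bibitem{CCIS} F. Capelli, N. Carmeli, O. Irwin, and S. Salvati. Direct access for conjunctive queries with negations. \emph{LMCS} 22(1), 2026.
\bibitem{CI} F. Capelli and O. Irwin. Direct access for conjunctive queries with negations. \emph{ICDT}, 2024.
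\bibitem{DMVX} M. Dalirrooyfard, S. Mathialagan, V. Vassilevska Williams, and Y. Xu. Towards optimal output-sensitive clique listing or: Listing cliques from smaller cliques. \emph{STOC}, 2024. arXiv:2307.15871.
\bibitem{DS} A. Durand and Y. Strozecki. Enumeration complexity of logical query problems with second-order variables. \emph{CSL}, 2011.
\bibitem{FK} S. Frisk and P. Koutris. Conjunctive queries with negation: Beyond signed-acyclicity. arXiv:2610.03982, 2026.
\bibitem{Lanzinger} M. Lanzinger. Tractability beyond $\beta$-acyclicity for conjunctive queries with negation. \emph{PODS}, 2021.
\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{Marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM} 60(6), 2013.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. On the complexity of database queries. \emph{JCSS} 58(3), 1999.
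\bibitem{RS} N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. \emph{JCTB} 63(1), 1995.
\bibitem{RTL} D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.} 5(2), 1976.
\bibitem{SW} D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory} 19(4), 1973.
\bibitem{Yannakakis} M. Yannakakis. Algorithms for acyclic database schemes. \emph{VLDB}, 1981.
\bibitem{Zhao} H. Zhao, A. Z. Fan, X. Ouyang, and P. Koutris. Conjunctive queries with negation and aggregation: A linear time characterization. \emph{PACMMOD} 2(2), 2024. arXiv:2310.05385.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:width}}\label{app:width}

\begin{proof}[Proof of Lemma~\ref{lem:sfhow}]
Rename the vertices so that $\sigma=(1,\dots,n)$ attains $\sfhow(\smH)$, and let $h\in\Gamma(\smH)$.

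\textbf{The plan.} Negative edges with $h(N)\le1$ are left alone. For any other negative edge $N$, let $v(N)$ be the largest $v\in N$ with $h(\{u\in N:u\ge v\})>1$. Put
\[
N^>=\{u\in N:u>v(N)\},\qquad r_N=1-h(N^>)\ge0,
\]
and shrink $N$ to $N^>\cup\{v(N)\}$.

For each vertex $v$, list the edges with $v(N)=v$ as $N_1,\dots,N_\ell$, so that $r_{N_1}\ge\dots\ge r_{N_\ell}$. Set $v^0=v$. For $j=1,\dots,\ell$, hash $\{v^{j-1}\}$ to a new vertex $v^j$ at rate $r_{N_j}$, with $N_j,\dots,N_\ell$ taking part. Condition~\eqref{eq:legal} holds because $h(N_i^>)+r_{N_j}\ge1$ for $i\ge j$. The final form of $N_j$ is $N_j^>\cup\{v^j\}$.

Call $v^0,\dots,v^\ell$ the \emph{copies} of $v$. Adding a copy to a set that contains an earlier copy of the same vertex does not change its $h$-value. Let $\sigma'$ order all copies $v^j$ first by $v$ and then by $j$, and take the canonical decomposition for $\sigma'$.

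\textbf{The bags.} Fix a copy $v^j$ with bag $Z$. Let $S\subseteq\mE^-$ consist of the edges whose final form contains $v^j$ or an earlier vertex of $\sigma'$. Suppose that $Z$ contains a copy of some $u>v$. This copy is reached from $v^j$ by a path whose inner vertices come before $v^j$. Every negative edge used by the path is the final form of an edge in $S$. Replacing each copy by its original gives a walk in $\mH^S$ from $v$ to $u$, in which all vertices but the last are at most $v$. The part after the last visit to $v$ shows that $u\in\chi^S_\sigma(v)$.

For $X\subseteq[n]$, let $X^*$ be obtained by deleting the vertices smaller than $v$ and replacing $v$, if present, by $v^j$. Then $h'(X):=h(X^*)$ is a polymatroid on $[n]$ with $h'\le h$. Every vertex of $Z$ is $v^j$, a later copy of $v$, or a copy of a vertex in $\chi^S_\sigma(v)\setminus\{v\}$. Hence
\[
h(Z)\le h'(\chi^S_\sigma(v)).
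\]

We claim that $h'(E)\le1$ for every edge $E$ of $\mH^S$. This is clear if $h(E)\le1$. Otherwise $E=N\in S$ and $v(N)\le v$. If $v(N)<v$, then $h'(N)=h'(N^>)\le1$. If $v(N)=v$, then $N=N_i$ for some $1\le i\le j$, and
\[
h'(N)\le h(N_i^>)+r_{N_j}\le h(N_i^>)+r_{N_i}=1.
\]
Now~\eqref{eq:shearer} gives $h(Z)\le\rho^*_{\mH^S}(\chi^S_\sigma(v))\le\sfhow(\smH)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
We use the balanced-separator recursion of Robertson and Seymour~\cite{RS}, on a hypergraph that gains edges as the recursion descends. Let $\beta=\bfhw(\smH)$ and $h\in\Gamma(\smH)$.

For $U\subseteq[n]$, call a negative edge $N$ \emph{small in $U$} if $h(N\cap U)\le2$. Let $\mH_U$ be the hypergraph on $U$ with edges $E\cap U$, where $E$ is positive or small in $U$. Write $\rho_U$ for its fractional edge cover number. We use three facts:
\begin{itemize}
\item $\fhw(\mH_U)\le\beta$, because $\mH_U$ is the restriction of some $\mH^S$ to $U$;
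\item $h(X)\le2\rho_U(X)$ for $X\subseteq U$, by~\eqref{eq:shearer};
\item $\rho_{U'}(X)\le\rho_U(X)$ for $X\subseteq U'\subseteq U$, because small edges stay small.
\end{itemize}

\textbf{Claim.} If $W\subseteq U$ and $\rho_U(W)\le3\beta+1$, then the restriction of $\mH^\emptyset$ to $U$ has a tree decomposition with these properties: some bag contains $W$; every bag has $h$-value at most $8\beta+2$; and every negative edge $N$ has a bag $Z$ with $N\cap U\subseteq Z$ or $h(N\cap Z)\ge1$.

The claim for $U=[n]$ and $W=\emptyset$ proves the lemma, since each $N$ can then be kept or shrunk to $N\cap Z$.

We prove the claim by induction on $|U|$. If $\rho_U(U)\le4\beta+1$, use the single bag $U$. Otherwise, add vertices to $W$ until $w:=\rho_U(W)$ lies in $(3\beta,3\beta+1]$. This is possible because one vertex raises $\rho_U$ by at most $1$.

Take an optimal fractional cover of $W$ and a decomposition of $\mH_U$ whose bags have $\rho_U$-value at most $\beta$. Place the weight of each edge on one bag containing it. Some node of the tree, with bag $X$, has the property that each component left by its removal has weight at most $w/2$. Split these components into two groups, possibly empty, of weight at most $2w/3$ each. Let $U_i$ be the union of $X$ and the bags of group $i$. Then $U_1\cup U_2=U$ and $U_1\cap U_2=X$, and every edge of $\mH_U$ lies in $U_1$ or $U_2$.

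Let $W_i=(W\cap U_i)\cup X$. An edge that meets $U_i\setminus X$ has its weight in group $i$, so
\[
\rho_{U_i}(W_i)\le\rho_U(W_i)\le2w/3+\beta<w.
\]
In particular $W\not\subseteq U_i$, so $U_i\ne U$. Apply the induction hypothesis to both pairs $(U_i,W_i)$, and attach the bags containing $W_1$ and $W_2$ to a new bag $W\cup X$. The result is a tree decomposition, and $h(W\cup X)\le2(4\beta+1)$.

Finally, let $N$ be a negative edge. If $N$ is small in $U$, then $N\cap U=N\cap U_i$ for some $i$, and the bag given by induction works. Otherwise, subadditivity gives $h(N\cap U_i)>1$ for some $i$. Either alternative of the induction hypothesis for $U_i$ then gives a bag $Z$ with $h(N\cap Z)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $C_j$ be the $j$th column.

\textbf{Upper bound on $\bfhw$.} The hypergraph $\mH^\emptyset$ is acyclic. For $S\ne\emptyset$, form a path of bags $C_a\cup C_b$, where $a<b$ range over consecutive columns of $S$. If $S$ has only one column, use it as a single bag. For each such pair $a<b$ and each row $i$, attach to $C_a\cup C_b$ the path of bags
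\[
\{x_{i,a},x_{i,j-1},x_{i,j}\},\qquad j=b,b-1,\dots,a+1.
\]
The parts of a row before the first and after the last column of $S$ are pendant paths, and we attach them with one bag per edge. Every bag is covered by two edges of $\mH^S$. Hence $\bfhw\le2$, and Lemma~\ref{lem:beta} gives $\hsubw\le18$.

\textbf{Lower bound on $\sfhow$.} Let $\sigma$ attain $w=\sfhow$. Let $v$ be the first vertex at which a whole row has been eliminated, and let $D$ be the set of vertices before $v$. No row is contained in $D$.

Suppose that $C_j$ has $d\ge1$ vertices in $D$, and take $S=\{C_j\}$. Extend each of these vertices to a maximal interval of its row inside $D$. The union of the $d$ intervals is connected in $\mH^S$. Let $u$ be its last vertex in $\sigma$. Each interval has a neighbor in its row that lies outside $D$, and these neighbors belong to $\chi^S_\sigma(u)$. They lie in distinct rows and outside $C_j$, so no edge of $\mH^S$ contains two of them. Thus $d\le w$. Summing over the columns gives $|D|\le kw$.

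Now take $S=\mE^-$. Every vertex outside $D$ can be reached from $v$ by moving along the row of $v$ and then using a column. Hence $\chi^S_\sigma(v)$ has at least $k^2-kw$ vertices. An edge has at most $k$ vertices, so $w\ge k-w$, and therefore $w\ge k/2$.
\end{proof}

\end{document}
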